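# Moreau-Yosida Paths for Optimal Control of the Obstacle Problem Can Be Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed Moreau-Yosida regularization of a tracking-type control problem for the obstacle problem is considered, for the Laplacian and a constant obstacle in dimension $n\in\{2,3\}$. The original problem is equivalent to a strongly convex one. Nevertheless, for Baire-generic targets in $L^2$ whose optimal contact set has positive measure, every curve of stationary points that reaches the penalty parameter $c$ has length at least $\exp(c^{n/2-o(1)})$, along a sequence $c\to\infty$. The penalty parameter must also reverse its direction that many times. The bound persists if a residual $c^{-6}$ is tolerated, and for this tolerance the exponent $n/2$ is optimal.

**Keywords.** Variational inequalities, optimal control, regularization, path-following, turning points, lower bounds.

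# 1 Introduction, setting, regularization

We investigate how long the path in Moreau-Yosida path-following can be. Our model is

$$\text{(P)}\qquad\begin{cases}\min\ J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{over }u\in L^2(\Omega),\ y\in K,\\ (\nabla y,\nabla(\tilde y-y))\ge(u,\tilde y-y)\quad\text{for all }\tilde y\in K,\end{cases}$$

where $K=\{y\in H_0^1(\Omega):y\le1\}$. We write $\|\cdot\|$ and $\|\cdot\|_q$ for the norms of $L^2$ and $L^q$, and set $A=-\Delta$ and $X=H^2(\Omega)\cap H^1_0(\Omega)$.

Every admissible pair satisfies $u=Ay+\lambda$ with $\lambda\,Ay=0$ a.e. Hence (P) amounts to minimizing the strongly convex functional $J(y,Ay)$ over $X\cap K$. Its solution is characterized by $y^*\in X\cap K$, $u^*=Ay^*$ and

$$\alpha(Ay^*,A(y-y^*))\ge(y_d-y^*,y-y^*)\quad\text{for all }y\in X\cap K.\tag{1.1}$$

This reformulation is due to Christof and G. Wachsmuth [6]. They also show that $u^*$ is the only local solution and that quadratic growth holds globally.

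Following Kunisch and D. Wachsmuth [10], we approximate (P) by

$$(\mathrm P_c)\qquad\min J(y,u)\quad\text{subject to}\quad Ay+f_c(y)=u,\qquad f_c(y)=\max{}_c(\bar\lambda+c(y-1)).$$

Let $y=S_c(u)\in X$ be the state and $J_c(u)=J(S_c(u),u)$. Then $J_c'(u)=\alpha u-p$, where $p\in X$ solves $Ap+f_c'(y)p=y_d-y$. Thus $u$ is *stationary* if and only if $u\in X$ and

$$Ay+f_c(y)=u,\qquad Au+f_c'(y)u=F:=(y_d-y)/\alpha.\tag{1.2}$$

In [10, Theorems 2.4, 3.6, 4.2] local solutions of $(\mathrm P_c)$ are shown to form a differentiable path $c\mapsto u_c$ for large $c$. Two hypotheses are used. Assumption 1 is a coercivity condition, which always holds for (P). Assumption 2 is a sign condition on the regularized adjoint states.

One might hope that the sign condition is unnecessary when the limit problem is convex. Failing that, one might hope to pass a few turning points by arclength continuation. To cover both possibilities, as well as inexact solves, we use the following notion.

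**Definition.** A *tracking curve from $c_0$ to $\bar c$* is a continuous curve $(c,u):[0,1]\to[\underline c,\infty)\times L^2(\Omega)$ with $c(0)=c_0$ and $c(1)=\bar c$, along which $\|J_c'(u)\|\le c^{-6}$. Here $\underline c=\bar\lambda+2$. Its *length* is the length of the component $u$ in $L^2(\Omega)$.

Let $\mathcal T$ be the set of targets $y_d\in L^2(\Omega)$ for which $\{y^*=1\}$ has positive measure. Its interior contains all large constants (Proposition 3.2). Under the assumptions listed below we prove:

(i) For every target and all large $c$, some tracking curve reaches $c$ with length at most $\exp(Cc^{n/2}\log c)$ (Theorem 2.2).

(ii) For all targets in $\mathcal T$ outside a meagre subset of $L^2(\Omega)$, and every $c_0$, there are arbitrarily large $\gamma$ such that every tracking curve from $c_0$ to $2\gamma$ has length at least $\exp(\gamma^{n/2}(\log\gamma)^{-n-1})$. The same bound holds for the number of reversals of $c$ and for the number of stationary points of $(\mathrm P_\gamma)$ (Theorem 5.3).

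(iii) For each $0\le a<n/2$ there is a bounded target in $H^a(\Omega)$, smooth except at one point, for which (ii) holds with exponent $n/2-a$ (Theorem 5.4).

In particular, for generic targets in $\mathcal T$ there is no continuous path of stationary points on any half-line $[c_0,\infty)$.

Let us relate this to earlier work. Schiela and D. Wachsmuth [15] prove convergence rates for local solutions of $(\mathrm P_c)$. Differentiability of the path underlies the error estimators in [13], and [1] gives a criterion for global optimality in discretized penalized problems. For a fixed nonlinear state equation, targets with nonunique minimizers are found in [5, 14]. We know of no earlier exponential lower bound for the path, nor of an upper bound valid for all targets.

In finite dimensions, paths of exponential complexity go back to Klee and Minty [9]. See [7, 12] for regularization paths and [2] for central paths. The recursion in Lemma 5.1 belongs to this tradition and is related to the mountain climbing problem [8]. Those constructions use a new instance for each size. Here one fixed problem exhibits the growth, and it is caused by the regularization alone.

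The mechanism is as follows. On the contact set the regularized state exceeds the level $1-\bar\lambda/c$ by about $F/c^2$. A small dent in the state crosses this level as $c$ grows, and it does so with hysteresis. There is room for almost $c^{n/2}$ dents that hardly interact. If $N$ such hysteresis loops are nested, the path must visit all $3^N$ combinations of their branches.

Section 2 contains the upper bound. Section 3 studies thick contact sets, Section 4 analyzes a single dent, and Section 5 proves the lower bounds.

## Standing assumptions

The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded, and it is a convex polytope or of class $C^{1,1}$. The constants $\alpha>0$ and $\bar\lambda\ge0$ are arbitrary.

## Assumptions on the smoothing

We use conditions (B.i)–(B.vii) of [10], which hold for the function in [10, (1.12)]. That is, $\max_c(x)$ is $C^2$ in $(c,x)$, it equals $x_+$ for $|x|\ge1/(2c)$, and

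$$0\le\max{}_c'\le1,\quad0\le\max{}_c''\le Mc,\quad\operatorname{Lip}(\max{}_c'')\le Mc^2,\quad|\partial_c\max{}_c|\le Mc^{-2},\quad|\partial_c\max{}_c'|\le Mc^{-1}.$$

Throughout we put

$$v=y-1+\bar\lambda/c.$$

The function $f_c$ is convex. It vanishes for $v\le-1/(2c^2)$ and equals $cv$ for $v\ge1/(2c^2)$. Moreover $f_c\ge cv$, $0\le f_c'\le c$ and $f_c''\le Mc^3$. We always assume $c\ge\underline c$, so that $f_c(0)=0$.

## 1.1 Preliminary estimates

In Sections 1 and 2, constants $C$ depend only on $\Omega,\alpha,\bar\lambda,M$ and a bound for $\|y_d\|$.

**Lemma 1.1.** *(a) We have $\|S_c(u_1)-S_c(u_2)\|_\infty\le C\|u_1-u_2\|$. Changing $y_d$ by $\varepsilon$ in $L^2$ changes $J_c'(u)$ by at most $C\varepsilon$.*

*(b) For every $u$ we have $(p,u)\le C$. If $\|J_c'(u)\|\le1$, then*

$$\|u\|+\|y\|_{H^2}+\|p\|_{H^1}+\|p\|_\infty+\|f_c'(y)p\|_1+\|Ap\|_1\le C.$$

*(c) If $c_i\le\bar c$, $\|u_i\|\le C$ and $y_i=S_{c_i}(u_i)$, then*

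$$\|y_1-y_2\|_\infty+\|f_{c_1}'(y_1)-f_{c_2}'(y_2)\|_\infty+\|J_{c_1}'(u_1)-J_{c_2}'(u_2)\|\le C\bar c^3(|c_1-c_2|+\|u_1-u_2\|).$$

*(d) If $\|J_c'(u)\|\le3c^{-6}$, then $\hat u=p/\alpha$ is stationary for a target $\hat y_d$, and*

$$\|\hat y_d-y_d\|_\infty\le Cc^{-3},\qquad\|S_c(\hat u)-S_c(u)\|_\infty\le Cc^{-6}.$$

*Proof.* If $d\ge0$ is bounded and $z\in X$ solves $Az+dz=h$, then $\|z\|_\infty+\|z\|_{H^1}\le C\|h\|$ and $\|dz\|_1\le\|h\|_1$, uniformly in $d$. This gives (a).

We have $0\le f_c'(y)y-f_c(y)\le2f_c'(y)$. The left inequality is convexity. The right one is explicit for $v\ge1/(2c^2)$ and follows from $y\le2$ otherwise. Hence

$$(p,u)=(y_d-y,y)-\int p\,(f_c'(y)y-f_c(y))\le(y_d-y,y)+2\|y_d-y\|_1\le C.$$

If $\|J_c'(u)\|\le1$, then $\alpha\|u\|^2\le C+\|u\|$. Since $(Ay,f_c(y))\ge0$, also $\|Ay\|\le\|u\|$, and (b) follows.

For (c), subtract the equations and use $|\partial_cf_c|\le C$ and $|\partial_cf_c'|\le Cc^2$ for bounded $y$. In (d), with $\hat y=S_c(\hat u)$, the target is $\hat y_d=y_d+\hat y-y+(f_c'(\hat y)-f_c'(y))p$. Now apply (a) and (b). □

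**Lemma 1.2.** *Let $c_k\to\infty$ and $y_{d,k}\to y_d$ in $L^2$, and let $u_k$ be stationary for $c_k$ and $y_{d,k}$. Then $u_k\to u^*$ in $L^2$ and $y_k\to y^*$ uniformly. Moreover $u^*\in H_0^1(\Omega)$.*

*Proof.* By Lemma 1.1(b), a subsequence satisfies $u_k\rightharpoonup u$ in $H_0^1$ and $y_k\rightharpoonup y$ in $X$, and $\mu_k=f_{c_k}'(y_k)u_k$ converges weakly-$*$ to a measure $\mu$.

Put $\lambda_k=f_{c_k}(y_k)$. The maximum principle gives $c_kv_k\le\lambda_k\le\|u_k\|_\infty$. Hence $y\le1$ and, by convexity, $\lambda_k\le Cf_{c_k}'(y_k)/c_k$. Therefore $\|\lambda_k\|^2\le(u_k,\lambda_k)\le C/c_k$, and $u=Ay$.

Since $y_k\to y$ uniformly, $\mu$ is supported in $\{y=1\}$. The chain rule gives

$$\mu_k=A\lambda_k+f_{c_k}''(y_k)|\nabla y_k|^2+f_{c_k}'(y_k)\lambda_k\ge A\lambda_k,$$

so $\mu\ge0$. The limit equation $\alpha(Au+\mu)=y_d-y$ now implies (1.1), and thus $y=y^*$. The last claim follows by taking minimizers of $(\mathrm P_{c_k})$. □

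# 2 An upper bound for the length of the path

Differences of stationary points satisfy an inverse estimate.

**Lemma 2.1.** *Let $u_1,u_2$ be stationary for the same $c$ and for targets $y_{d,1},y_{d,2}$. Then*

$$\|u_1-u_2\|+\|y_1-y_2\|_{H^2}\le C\big(c\|y_1-y_2\|_\infty+\|y_{d,1}-y_{d,2}\|\big).$$

*Proof.* Put $z=y_1-y_2$, $h=u_1-u_2$ and $\varepsilon=\|z\|_\infty$. Let $D_1=f_c(y_2)-f_c(y_1)-f_c'(y_1)(y_2-y_1)$, and define $D_2$ symmetrically. Testing the difference of the adjoint equations with $z$ gives

$$\alpha\|h\|^2+\|z\|^2+\alpha\int(u_1D_1+u_2D_2)=(y_{d,1}-y_{d,2},z).\tag{2.1}$$

Here $0\le D_i\le\min(c\varepsilon,Mc^3\varepsilon^2)$, and $D_i$ vanishes outside $\Omega_i=\{v_i\ge-c^{-2}-\varepsilon\}$.

Since $(A+c)v_i\le u_i$ and $v_i<0$ on $\partial\Omega$, we have $v_i\le(A+c)^{-1}u_i$. Hence

$$u_i=c(A+c)^{-1}u_i+(A+c)^{-1}Au_i\ge cv_i-|(A+c)^{-1}Au_i|.$$

The last term has $L^1$-norm at most $\|Au_i\|_1/c\le C/c$. Thus $\int_{\Omega_i}(u_i)_-\le C(c^{-1}+c\varepsilon)$, and so $\int u_iD_i\ge-Cc^2\varepsilon^2$. Now (2.1) bounds $\|h\|$, and $\|Az\|\le\|h\|+c\|z\|$. □

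We need two classical results.

- By Birman and Solomjak [4], for $0<\varepsilon<1$ the unit ball of $H^2(\Omega)$ is covered by $\exp(C\varepsilon^{-n/2})$ sets of $L^\infty$-diameter at most $\varepsilon$.
- Let $T:[c_0,\bar c]\times L^2\to L^2$ be continuous and compact, and let the solutions of $u=\vartheta T(c,u)$, $0\le\vartheta\le1$, be uniformly bounded. By Leray and Schauder [11], the set $\{(c,u):u=T(c,u)\}$ is compact and has a connected subset meeting both $c=c_0$ and $c=\bar c$.

**Theorem 2.2.** *Let $y_d\in L^2(\Omega)$ and $\underline c\le c_0<\bar c$, with $\bar c$ sufficiently large. There is a polygonal tracking curve from $c_0$ to $\bar c$ with at most $\exp(C\bar c^{n/2}\log\bar c)$ edges, each of length at most one.*

*Proof.* By Lemma 1.1 the Leray-Schauder theorem applies to $T=p/\alpha$. It gives a compact connected set $\mathcal S$ of stationary pairs $(c,u)$ joining $c_0$ to $\bar c$.

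Divide $[c_0,\bar c]$ into at most $\bar c^{14}$ intervals of length at most $\bar c^{-13}$. Fix one of them and a point $c'$ in it. If $(c,u)\in\mathcal S$ lies over this interval, then by Lemma 1.1(c) $u$ is stationary for $c'$ and a target within $C\bar c^{-10}$ of $y_d$. For two such controls and $y_i=S_{c'}(u_i)$, Lemma 2.1 gives

$$\|u_1-u_2\|+\|y_1-y_2\|_{H^2}\le C\bar c\,(\|y_1-y_2\|_\infty+\bar c^{-11}).$$

A set of such states with $L^\infty$-diameter at most $\varepsilon$, where $\varepsilon\ge\bar c^{-11}$, therefore lies in an $H^2$-ball of radius $C\bar c\varepsilon$. It splits into $\exp(C\bar c^{n/2})$ sets of diameter at most $\varepsilon/2$.

After $O(\log\bar c)$ such steps, $\mathcal S$ is covered by $\exp(C\bar c^{n/2}\log\bar c)$ closed subsets of diameter at most $C\bar c^{-10}$ in $\mathbb R\times L^2$. By connectedness, a chain of distinct, consecutively intersecting subsets leads from $c_0$ to $\bar c$. Join its two ends and points of the intersections by segments. On these, $\|J_c'(u)\|\le C\bar c^{-7}\le c^{-6}$ by Lemma 1.1(c). □

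# 3 Thick contact sets

We first treat the limit problem, with $w=1-y^*\ge0$ and $F=(y_d-y^*)/\alpha$. The mean value over a ball $B$ is written $\langle\cdot\rangle_B$. The next lemma uses a local energy argument of the kind developed in [3].

**Lemma 3.1.** *There is $\eta>0$, depending only on $n$, with the following property. Let $b>0$ and $B_r(x)\subset\Omega$. If $w\le\eta br^4$ on $B_r(x)$ and $\langle(b-F)_+\rangle_{B_\rho(x)}\le\eta b$ for all $\rho\le r$, then $w(x)=0$.*

*Proof.* By iteration it suffices to show $w\le\eta b(r/2)^4$ on $B_{r/2}(x)$. Rescale to $r=b=1$. Take $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{3/4}$. The variations $\pm\zeta^4w$ in (1.1) give $(\Delta w,\Delta(\zeta^4w))+(F,\zeta^4w)=0$. Using $\int\zeta^2|\nabla w|^2=-\int\zeta^2w\Delta w+\frac12\int w^2\Delta(\zeta^2)$ and Young's inequality, we obtain

$$\tfrac12\int\zeta^4|\Delta w|^2+\int\zeta^4w\le C\int_{B_1}w^2+\int_{B_1}(1-F)_+w\le C\eta^2.$$

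So $w/\eta$ is bounded in $H^2(B_{2/3})\subset C^{1/2}(\bar B_{2/3})$, and its $L^1$-norm there is at most $C\eta$. For small $\eta$ this forces $w/\eta\le1/16$ on $B_{1/2}$. □

From now on let $\beta=10^4$. Let $\mathcal T_0$ be the set of targets for which $y^*=1$ and $y_d=1+\alpha\beta$ on some ball.

**Proposition 3.2.** *All sufficiently large constants are interior points of $\mathcal T$, and $\mathcal T\subset\overline{\mathcal T_0}$.*

*Proof.* If $\tilde w$ belongs to the target $y_d+e$, then (1.1) gives

$$\alpha\|\Delta(\tilde w-w)\|^2\le(e,w-\tilde w).\tag{3.1}$$

In particular $\|\tilde w-w\|_\infty\le C\|e\|$.

Let $y_d\equiv1+\alpha b$ with $b\ge1$, and fix a ball $B_{2r}\subset\Omega$. Taking $y=0$ in (1.1) shows $\|w\|_\infty\le C\sqrt b$ with $C$ independent of $b$. So $\tilde w\le\eta br^4$ if $b$ is large and $\|e\|$ is small. Moreover $(b-\tilde F)_+\le|e|/\alpha$. By the maximal inequality, Lemma 3.1 applies on at least half of $B_r$ if $\|e\|$ is small. For $e=0$ it applies on all of $B_r$.

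Now let $y_d\in\mathcal T$. By Lemma 1.2, $w\in H^3_{\rm loc}$. Its derivatives up to order three vanish a.e. on $\{w=0\}$. Center balls at a density point of this set at which $\langle|\nabla^3w|^2\rangle_{B_r}\to0$. The Poincaré inequality for functions vanishing on half of a ball yields

$$\|w\|_{L^2(B_r)}+r^2\|\Delta w\|_{L^2(B_r)}=o(r^{3+n/2})=o(r^4).$$

Fix $\varepsilon>0$, and put $b=\varepsilon r^{-n/2}$ and $e=(\alpha b+(1-y_d)_+)1_{B_r}$. Then $\|e\|\le C\varepsilon$ for small $r$, and (3.1) gives $\|\Delta(\tilde w-w)\|^2+b\int_{B_r}\tilde w=o(r^4)$. By interior regularity,

$$\sup_{B_{r/2}}\tilde w\le C\langle\tilde w\rangle_{B_r}+Cr^{2-n/2}\|\Delta\tilde w\|_{L^2(B_r)}=o(br^4).$$

Since $\tilde F\ge b$ on $B_r$, Lemma 3.1 shows $\tilde w=0$ on $B_{r/4}$ for small $r$.

Inside a ball on which the optimal state equals one, the multiplier in (1.1) is the target minus one. There the target can be replaced by any $L^2$-function $\ge1$ without changing the solution. Replacing it by $1+\alpha\beta$ on a very small ball gives an element of $\mathcal T_0$ within $C\varepsilon$ of $y_d$. □

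The next lemma shows that, inside such a ball, every stationary point for large $c$ lies in the range where $f_c$ is affine.

**Lemma 3.3.** *There is $\eta_1>0$, depending only on $n$, with the following property. Let $u$ be stationary and $B_r(x_0)\subset\Omega$. Suppose that $cr^2\ge1/\eta_1$, that $F\ge6$ on $B_r(x_0)$, and that $\langle r^2|u|+|v|\rangle_{B_r(x_0)}\le\eta_1r^4$. Then $v(x_0)\ge c^{-2}$.*

*Proof.* Put $\rho=r/8$. Balls are centered at $x_0$ unless indicated otherwise. For a point $x_1$ let $q(x)=\frac3n|x-x_1|^2$, the barrier from the usual nondegeneracy argument for obstacle problems.

*Step 1: $u\ge0$ on $B_{6\rho}$.* On $\{u<0\}$ we have $Au\ge6$. So $u_-$ is subharmonic, and $u_-\le C\eta_1\rho^2$ on $B_{7\rho}$. Suppose $u(x_1)<0$ with $x_1\in B_{6\rho}$. Then $u+q$ is superharmonic on $\{u<0\}\cap B_\rho(x_1)$ and, for small $\eta_1$, nonnegative on its boundary. This is a contradiction.

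*Step 2: $z=(-v-1/(2c^2))_+$ vanishes on $B_{4\rho}$.* On $D=\{z>0\}\cap B_{6\rho}$ we have $\Delta z=u\ge0$ and $Au\ge6$. So $z$ is subharmonic, and $Z(s)=\sup_{B_s}z$ satisfies $Z(5\rho)\le C\eta_1\rho^4$.

Let $0<2d<s\le5\rho$ with $Z(s)>0$, and put $b=3d^2/(nZ(s))$. For $x_1\in D\cap B_{s-d}$, the function $u+q-bz$ is superharmonic on $D\cap B_d(x_1)$ and nonnegative on its boundary. Hence $\Delta z=u\ge bz$ on $D\cap B_{s-d}$. For $x_2\in D\cap B_{s-2d}$, compare $z$ with $Z(s)(|x-x_2|^2+2n/b)/d^2$ on $D\cap B_d(x_2)$. This gives

$$Z(s-2d)\le6Z(s)^2/d^4.$$

Iterating from $s=5\rho$ with $d=2^{-j-2}\rho$, $j\ge0$, yields $Z(4\rho)=0$ for small $\eta_1$.

*Step 3.* Suppose $h\ge0$ and $(A+c)h\ge b>0$ on $B_\rho(x_1)$, where $c\rho^2\ge4n$. Comparison with $\frac bc\big(1-(|x-x_1|^2+2n/c)/\rho^2\big)$ shows $h(x_1)\ge b/(2c)$. With $h=u$ we get $u\ge3/c$ on $B_{3\rho}$. The function $h=v+1/(2c^2)$ satisfies $(A+c)h\ge u$ there, so $h(x_0)\ge3/(2c^2)$. □

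# 4 Hysteresis in a single cell

Let $\gamma$ be large and $c=\sigma\gamma$ with $\frac14\le\sigma\le2$. In the variables $\xi=\sqrt\gamma(x-x_0)$, $V=\gamma^2v$, $U=\gamma u$, system (1.2) becomes

$$AV+g(V)=U,\qquad AU+g'(V)U=F,\qquad g(V)=\gamma\max{}_c(\sigma V/\gamma).\tag{4.1}$$

Here $g(V)=\sigma V_+$ for $|V|\ge1/(2\sigma^2)$, $0\le g''\le8M$ and $\operatorname{Lip}(g'')\le32M$. In particular $\varrho=g''/\sigma$ is a probability density with mean zero.

Let $E\in L^1\cap L^2(\mathbb R^n)$ be the fundamental solution of $A+\sigma$, and let $G=E*E$. Then $G$ is continuous, uniformly in $\sigma$, and $0\le G\le G(0)=k_n\sigma^{n/2-2}$ with a constant $k_n>0$.

We shall use the following interior estimate. If $b>0$, $(A+b)e_1=e$ and $(A+b)e_2=e_1$ on $B_d(x)$, then

$$b|e_1(x)|+b^2|e_2(x)|\le2\sup|e|+4n\exp(-\sqrt b\,d/4)\,\sup(b|e_1|+b^2|e_2|).\tag{4.2}$$

It follows by applying the maximum principle twice, on balls of radius $d/2$, with translates of the barrier $\sum_j\cosh(\sqrt b\,x_j)$.

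**The dent.** Fix a smooth function $\Theta$ with $0\le\Theta'\le1$, $\Theta(s)=s$ for $|s|\le9$, and $\Theta(s)=\pm10$ for $\pm s\ge11$. Put

$$m(t)=\big(21-2\Theta(t-\beta+21)\big)/k_n.$$

Solving $\chi'=m(\chi)$ and cutting off at both ends, we obtain a smooth nondecreasing $\chi:\mathbb R\to[0,2\beta]$ with these properties:

- $\chi=0$ on $(-\infty,1]$, and $\chi$ is constant near $+\infty$;
- $\chi'$ rises monotonically to $41/k_n$ and then falls monotonically to zero;
- $\chi'=m(\chi)$ wherever $|\chi-\beta|\le200$.

Let $\Gamma$ be the fundamental solution of $A$, and put $\phi_0=-\chi\circ\Gamma\in C_c^\infty(\mathbb R^n)$. Given $\delta>0$, let $\phi$ be a sum of $\ell$ translates of $\phi_0(\cdot/\rho)$ with disjoint supports in $B_\delta$, where $\ell\rho^{n-2}=1$. This is possible for small $\rho$, since $\ell\rho^n=\rho^2$.

We have $\Delta\phi_0=-\chi''(\Gamma)|\nabla\Gamma|^2$, and $\Gamma$ has unit flux through each level set. Hence, for every $\delta$,

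$$-2\beta\le\phi\le0,\qquad\|\Delta\phi\|_1=\frac{82}{k_n},\qquad-\int g'(t+\phi)\Delta\phi=\sigma(\varrho*m)(t)\quad\text{for }|t-\beta|\le190.\tag{4.3}$$

Indeed, by the coarea formula the left side of the last identity equals $\int g'(t-\chi)\chi''=\int g''(t-\chi)(\chi')^2$.

**Cell solutions.** Put $R=(\log\gamma)^{5/4}$ and $H_j(\xi)=\sigma^{-j}-4(1+\sigma)^{-j}\cos\xi_1$. Then $(A+\sigma)H_{j+1}=H_j$, and $H_0$ does not depend on $\sigma$. A *cell solution with parameter $\theta$* is a solution of (4.1) on $B_R$ such that

$$F=\beta'+\Delta^2\phi+\theta H_0+e,\qquad V\ge1/(2\sigma^2)\ \text{ on }B_R\setminus B_\delta,$$

where $\beta'$ and $\theta$ are constants and

$$|\beta'-\beta|+|\theta|\le2\gamma^{-1/4},\qquad|e|\le\min\{1,\gamma^{-2}(1+|V|/\alpha)\},\qquad|V|+|U|\le\gamma^3.$$

We associate with it

$$W=V-\phi,\qquad s=W(0)-\beta+21,\qquad\tau=\beta(\sigma^{-2}-1),\qquad\Lambda(s)=s-2(\varrho*\Theta)(s).$$

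For $|\tau|\le13$ the density $\varrho$ is supported in $[-1,1]$. Therefore

$$\Lambda(s)=-s\ \ (|s|\le8),\qquad-12\le\pm\Lambda(s)\le-4\ \ (8\le\pm s\le12),\qquad\Lambda(s)=s\mp20\ \ (\pm s\ge12).\tag{4.4}$$

Thus $\{|\Lambda|\le2\}$ consists of $I_-=[-22,-18]$, $I_0=[-2,2]$ and $I_+=[18,22]$.

**Lemma 4.1.** *There is $\delta>0$, depending only on $n,\alpha,M$, such that cell solutions have the following properties for all large $\gamma$.*

*(a) $|W-\beta\sigma^{-2}|\le120$ on $B_{R/2}$.*

*(b) If $|\tau|\le13$, then $|\Lambda(s)-\tau|\le\frac12$.*

*(c) Let $1\le|\tau|\le13$, and take two cell solutions with the same $\gamma,\sigma,\beta'$ and with $\theta_1-\theta_2\ge\gamma^{-7/4}$. Then $s_1\ne s_2$. If both lie in $I_-$ or both in $I_+$, then $\tau(s_1-s_2)>0$. If both lie in $I_0$, then $\tau(s_1-s_2)<0$.*

*Proof.* Here $C$ is independent of $\delta$ and $\gamma$. By $o(1)$ we denote quantities that become uniformly small when first $\delta$ is taken small and then $\gamma$ large.

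(a) Put $Q=U-A\phi$ and

$$\nu=g'(V)\Delta\phi+(\sigma-g'(V))Q,\qquad\omega=\sigma W-g(V).$$

Both $\nu$ and $\omega$ vanish outside $B_\delta$. By (4.1), $(A+\sigma)Q=\beta'+\theta H_0+\nu+e$ and $(A+\sigma)W=Q+\omega$. Hence

$$Q=\beta'\sigma^{-1}+\theta H_1+E*\nu+e_1,\qquad W=\beta'\sigma^{-2}+\theta H_2+G*\nu+E*\omega+e_2,\tag{4.5}$$

where $(A+\sigma)e_1=e$ and $(A+\sigma)e_2=e_1$ on $B_R$. For fixed $\delta$, the functions $e_1,e_2$ are bounded by a power of $\gamma$. So the last term in (4.2), with $d=R/4$, is smaller than every power of $1/\gamma$. As $|e|\le1$, we get $|e_1|+|e_2|\le C$ on $B_{3R/4}$.

Young's inequality gives $\|Q\|_{L^2(B_\delta)}\le C+C\|\nu\|_1$, while $\|\nu\|_1\le\sigma\|\Delta\phi\|_1+C\delta^{n/2}\|Q\|_{L^2(B_\delta)}$. Thus

$$\|Q\|_{L^2(B_\delta)}\le C,\qquad\|\nu\|_1\le82\sigma/k_n+o(1).$$

Also $\|E*\omega\|_\infty\le C\delta^{n/2}(1+\|W\|_{L^\infty(B_\delta)})$. So (4.5) shows $|W|\le C$ on $B_{3R/4}$. Consequently $|e|\le C\gamma^{-2}$ there, and a second application of (4.2) gives

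$$|e_1|+|e_2|\le C\gamma^{-2}\quad\text{on }B_{R/2}.\tag{4.6}$$

On this ball $|W-\beta\sigma^{-2}|\le G(0)\|\nu\|_1+o(1)\le82\sqrt2+o(1)\le120$.

(b) Put $t=W(0)$. By continuity of $G$ we have $W=\beta\sigma^{-2}+G(0)\int\nu+o(1)$ on $B_\delta$. Hence $W=t+o(1)$ there, and $\int\nu=\int g'(t+\phi)\Delta\phi+o(1)$. Therefore

$$\Psi(t):=t-G(0)\int g'(t+\phi)\Delta\phi=\beta+\tau+o(1).$$

By (a), $|t-\beta|\le133$, so (4.3) yields

$$\Psi(t)=\beta+\Lambda(s)+(\sigma^{n/2-1}-1)\big(21-2(\varrho*\Theta)(s)\big).\tag{4.7}$$

Since $|\sigma^{n/2-1}-1|\le10^{-3}$, the last term and its derivative in $s$ are at most $0.05$ in modulus. This proves (b).

(c) Square brackets denote the difference between the first and the second solution. Put $D=\|[W]\|_{L^\infty(B_\delta)}+[\theta]$. The errors (4.6) are $o(D)$, and so is $\|E*[\omega]\|_\infty$. We have

$$[\nu]=[g'(V)](\Delta\phi-Q_1)+(\sigma-g'(V_2))[Q].$$

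Thus $\|[\nu]\|_1\le CD+C\delta^{n/2}\|[Q]\|_{L^2(B_\delta)}$, while (4.5) gives $\|[Q]\|_{L^2(B_\delta)}\le CD+C\|[\nu]\|_1$. So both norms are at most $CD$. It follows that, on $B_\delta$,

$$[W]=[\theta]H_2(0)+G(0)\int[g'(V)]\Delta\phi+o(D).$$

In particular $[W]=[s]+o(D)$ on $B_\delta$, and $D\le2(|[s]|+[\theta])$.

Write $[g'(V)]=[W]\int_0^1g''(\phi+W_2+\vartheta[W])\,d\vartheta$. Since $g''$ is bounded and Lipschitz, and $W_i=t_i+o(1)$, this equals $[g'(t+\phi)]+o(D)$ uniformly on $B_\delta$. Hence $[\Psi(t)]=[\theta]H_2(0)+o(D)$.

The number $H_2(0)=\sigma^{-2}-4(1+\sigma)^{-2}$ has the sign of $\tau$ and is bounded away from zero for $1\le|\tau|\le13$. With (4.7) we conclude

$$\big|[\Lambda(s)]-[\theta]H_2(0)\big|\le\tfrac12|[s]|+\tfrac12[\theta]\,|H_2(0)|.$$

This excludes $[s]=0$. The signs follow because $\Lambda$ has slope $1$ on $I_\pm$ and slope $-1$ on $I_0$. □

From now on $\delta$ and $\phi$ are fixed.

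# 5 Lower bounds for the length of the path

The order relations in Lemma 4.1 force the cells to run through a ternary Gray code. We refer to the parameter of a curve as time.

**Lemma 5.1.** *Let $\tau,s_1,\dots,s_N$ be continuous on a compact interval, where $\tau$ goes from $13$ to $-13$ and $|\tau|\le13$. Suppose that at each time Lemma 4.1(b) holds for every $s_i$, with some $\Lambda$ satisfying (4.4). Suppose also that the conclusions of Lemma 4.1(c) hold for every pair $(s_i,s_j)$, $i<j$, whenever $|\tau|\ge1$.*

*For $|\tau|\le1$ define the word $\mathbf w\in\{-,0,+\}^N$ by $s_i\in I_{\mathbf w_i}$. Then for each of the $3^N$ words there is a time interval on which this word is present and $\tau$ crosses $[-1,1]$.*

*Proof.* Consider an excursion into $\tau>1$ that starts and ends at $\tau=1$. During it $s_i\ne10$, so the letters $+$ are the same at both ends. Let $j$ be the first index whose letter is not $+$. At $\tau=1$, property (c) shows that any other such index $i$ has letter $-$ if and only if $s_i<s_j$. The order of the $s_i$ cannot change during the excursion. So the excursion either preserves the word or performs the move

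$\mathsf U$: switch the first letter different from $+$ between $-$ and $0$.

Symmetrically, an excursion into $\tau<-1$ either preserves the word or performs the move

$\mathsf D$: switch the first letter different from $-$ between $+$ and $0$.

At $\tau=13$ all $s_i$ exceed $10$, so the first word is $+\cdots+$. Likewise the last word is $-\cdots-$. By uniform continuity the word changes only finitely often.

Give the empty word rank zero, and for $\mathbf w$ of length $k$ put

$$\operatorname{rk}(\mathbf w+)=\operatorname{rk}\mathbf w,\qquad\operatorname{rk}(\mathbf w0)=2\cdot3^k-1-\operatorname{rk}\mathbf w,\qquad\operatorname{rk}(\mathbf w-)=2\cdot3^k+\operatorname{rk}\mathbf w.$$

This maps the words of length $N$ bijectively onto $\{0,\dots,3^N-1\}$. The first word has rank $0$ and the last has rank $3^N-1$.

Each move changes the rank by one. If the last letter is kept, this follows by induction. Otherwise the preceding letters are all $+$ (for $\mathsf U$) or all $-$ (for $\mathsf D$), and it follows from the formulas.

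Let $0<k<3^N-1$, and consider the stay at rank $k$ just before rank $k+1$ is first reached. It was entered from rank $k-1$. Since $\mathsf U$ and $\mathsf D$ are involutions, it is entered and left by different moves. So $\tau$ crosses $[-1,1]$ during this stay. The initial stay starts at $\tau=1$ and is left by $\mathsf D$. The final stay is entered by $\mathsf U$ and ends at $\tau=-1$. □

We call a curve $(c,u)$ *$N$-winding at $\gamma$* if

- $c$ crosses the interval $[\gamma,(1+\frac1{2\beta})\gamma]$ at least $3^N$ times, and
- the curve has $3^N$ points with $c=\gamma$ whose controls are pairwise at least $\gamma^{-3}$ apart in $L^2$.

For $0\le a<n/2$ put $N_a(\gamma)=\lfloor\gamma^{n/2-a}(\log\gamma)^{-n-1}\rfloor$.

**Proposition 5.2.** *Let $y_d^0\in\mathcal T_0$ with associated ball $B$, and let $c_0\ge\underline c$ and $0\le a<n/2$. For all large $\gamma$ there is $\Phi_\gamma\in C_c^\infty(B)$ with the following properties. The norm $\|\Phi_\gamma\|_\infty$ is bounded in terms of $n,\alpha,M$, and $\|\Phi_\gamma\|_{H^a}\to0$ as $\gamma\to\infty$. For all targets in an $L^2$-neighborhood of $y_d^0+\Phi_\gamma$, every tracking curve from $c_0$ to $2\gamma$ is $N_a(\gamma)$-winding at $\gamma$.*

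*Proof.* *Step 1: the perturbation.* Write $B=B_{5r}$ and $N=N_a(\gamma)$. Since $NR^n\gamma^{-n/2}\to0$, the concentric ball $B_r$ contains $N$ disjoint balls of radius $2R/\sqrt\gamma$, with centers $x_i$. Fix $\zeta\in C_c^\infty(B_2(0))$ with $\zeta=1$ on $B_1(0)$. Put

$$\Phi_\gamma(x)=\alpha\sum_{i=1}^N\big(\Delta^2\phi+\theta_i\zeta(\cdot/R)H_0\big)\big(\sqrt\gamma(x-x_i)\big),\qquad\theta_i=(N-i)\gamma^{-7/4}\le\gamma^{-1/4}.$$

The summands have disjoint supports and, as functions of $\xi$, are bounded in $L^\infty\cap H^2$. Interpolation between $L^2$ and $H^2$ gives $\|\Phi_\gamma\|_{H^a}^2\le CN\gamma^{a-n/2}\to0$.

By Lemma 1.1(a) it suffices to treat the target $y_d^0+\Phi_\gamma$ itself, for curves with $\|J_c'(u)\|\le2c^{-6}$. We replace $u$ by $\hat u$ from Lemma 1.1(d). In Steps 2 and 3, $u$, $v$ and $F$ refer to this exact solution of (1.2). The function $v\in C(\bar\Omega)$ depends continuously on time.

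*Step 2: boundary and initial values.* Choose first $c_1\ge c_0$ large, independently of $\gamma$, and then $\gamma$ large. Pass to a subcurve from $c_1$ to $2\gamma$ on which $c_1\le c\le2\gamma$. We have $y^*=1$ and $u^*=0$ on $B$ for the target $y_d^0$. So by Lemma 1.2, $\|v\|_{L^\infty(B)}+\|u\|_{L^2(B)}$ is as small as we wish along the subcurve. In particular, with $\varphi(x)=\sum_i\phi(\sqrt\gamma(x-x_i))$,

$$F=\beta+\gamma^{-2}\Delta^2\varphi+e\ \text{ on }B,\qquad|e|\le1.$$

Lemma 3.3, applied on balls of radius $r$, gives at all times

$$v\ge c^{-2}\quad\text{on }\bar B_{3r}\setminus B_{2r}.\tag{5.1}$$

At the initial time, the original control has residual at most $3c_1^{-6}$ for the unperturbed target $y_d^0$. Apply Lemma 1.1(d) for that target. Lemma 3.3 applies to the resulting stationary point at every point of $\bar B_{3r}$, and its state differs from ours by $O(c_1^{-6})$. Hence initially $v\ge1/(2c_1^2)$ on $\bar B_{3r}$.

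*Step 3: the nonlinearity acts only in the dents.* Let $Y=\bigcup_iB_{\delta/\sqrt\gamma}(x_i)$. Consider the properties

$(*)$ $\ v\ge1/(2c^2)$ on $\bar B_{3r}\setminus Y$, and on all of $\bar B_{3r}$ if $c<\gamma/4$;

$(**)$ $\ v\ge c^{-2}$ on $\bar B_{3r}\setminus Y$, and on all of $\bar B_{3r}$ if $c<\gamma/2$.

Property $(*)$ holds initially and defines a closed set of times. Property $(**)$ implies $(*)$ at nearby times. We show that $(*)$ implies $(**)$, so that both hold throughout. By (5.1) we only have to consider $x\in B_{2r}$.

Let $c<\gamma/4$. On $B_r(x)$, system (1.2) reads $(A+c)v=u$, $(A+c)u=F$. For $e=0$ a particular solution is

$$\bar v=\beta c^{-2}+\gamma^{-2}T^2\varphi,\qquad\bar u=\beta c^{-1}+\gamma^{-2}TA\varphi,$$

where $T=I-c(A+c)^{-1}$ on $\mathbb R^n$ has norm at most $2$ on $L^\infty$. Thus $|c^2\bar v-\beta|\le\beta/2$ and $c|\bar u|\le C$. By (4.2),

$$c^2|v-\bar v|(x)\le2+Cc^2\exp(-\sqrt c\,r/4)\le3,$$

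because $c_1$ is large. Hence $c^2v(x)\ge1$.

Now let $c\ge\gamma/4$. If $|x-x_i|\ge R/(2\sqrt\gamma)$ for all $i$, the same argument applies on the ball of radius $R/(4\sqrt\gamma)$ about $x$, with $\varphi$ omitted. Around each $x_i$, property $(*)$ shows that the rescaled pair is a cell solution with parameter $\theta_i$. Here $\beta'=\beta+\bar\lambda/(\alpha c)$, and the remainder is $-V/(\alpha\gamma^2)+O(c^{-3})$. For $|x-x_i|<R/(2\sqrt\gamma)$, Lemma 4.1(a) therefore gives

$$c^2v(x)\ge\beta-120\sigma^2+\sigma^2\varphi(x).$$

This is at least one if $x\notin Y$, and also if $\sigma<\frac12$. This proves $(**)$.

*Step 4: counting.* Pass to a subcurve on which $\tau$ goes from $13$ to $-13$ within $[-13,13]$. By Step 3 and Lemma 4.1, the functions $s_i=\gamma^2v(x_i)-\phi(0)-\beta+21$ satisfy the hypotheses of Lemma 5.1. Each crossing of $[-1,1]$ by $\tau$ contains a crossing of $[\gamma,(1+\frac1{2\beta})\gamma]$ by $c$.

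At $c=\gamma$, states with different words differ by at least $16\gamma^{-2}$ at some $x_i$. By Lemma 1.1(a) and (d), the original controls then differ by at least $\gamma^{-2}/C\ge\gamma^{-3}$. □

**Theorem 5.3.** *There is a meagre set $\mathcal M\subset L^2(\Omega)$ such that the following holds, with $a=0$, for every $y_d\in\mathcal T\setminus\mathcal M$. For every $c_0\ge\underline c$ there are arbitrarily large $\gamma$ such that:*

*(a) every tracking curve from $c_0$ to $2\gamma$ is $N_a(\gamma)$-winding at $\gamma$ and has length at least*

$$\exp\big(\gamma^{n/2-a}(\log\gamma)^{-n-1}\big);$$

*(b) problem $(\mathrm P_\gamma)$ has at least $3^{N_a(\gamma)}$ stationary points.*

*In particular, there is no continuous path $c\mapsto u_c\in L^2(\Omega)$ of stationary points on any half-line.*

*Proof.* For an integer $k\ge\underline c$, consider the targets for which there is $\gamma\ge k$ such that all tracking curves from $k$ to $2\gamma$ are $N_0(\gamma)$-winding at $\gamma$. Let $\mathcal G_k$ be the interior of this set. Propositions 3.2 and 5.2 give $\mathcal T\subset\overline{\mathcal T_0}\subset\overline{\mathcal G_k}$. The set $\mathcal M=\bigcup_k\partial\mathcal G_k$ is meagre, and $\mathcal T\setminus\mathcal M\subset\bigcap_k\mathcal G_k$.

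A curve from $c_0\le k$ to $2\gamma$ contains one from $k$ to $2\gamma$. Its length is at least $(3^{N_a(\gamma)}-1)\gamma^{-3}$, which exceeds the stated bound for large $\gamma$. This proves (a).

For (b), take the compact connected set $\mathcal S$ from the proof of Theorem 2.2, with $\bar c=2\gamma$. It supplies the vertices of polygonal tracking curves with arbitrarily short edges. Each of them has $3^{N_a(\gamma)}$ points at $c=\gamma$ that are $\gamma^{-3}$ apart. Along a subsequence these converge to distinct points of $\mathcal S$.

Finally, the graph of a continuous path would be a tracking curve with only one point at $c=\gamma$. □

**Theorem 5.4.** *For every $0\le a<n/2$ there are $x_0\in\Omega$ and a target $y_d\in H^a(\Omega)\cap L^\infty(\Omega)\cap C^\infty(\bar\Omega\setminus\{x_0\})$ for which the conclusions of Theorem 5.3 hold with this $a$.*

*Proof.* By the proof of Proposition 3.2, a large constant target has a contact ball. Modifying the target smoothly inside this ball gives a smooth $y_d^0\in\mathcal T_0$, with associated ball $B_{r_0}(x_0)$.

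Suppose that $y_d^{k-1}\in\mathcal T_0$ has the ball $B_r(x_0)$, where $r=4^{1-k}r_0$. Apply Proposition 5.2 with $c_0=\underline c+k$ on a ball inside $B_r(x_0)\setminus B_{r/2}(x_0)$. Put $y_d^k=y_d^{k-1}+\Phi_{\gamma_k}$, and let $\varepsilon_k>0$ be the radius of the neighborhood obtained there.

Choose $\gamma_k\ge\underline c+k$ so large that $\|\Phi_{\gamma_k}\|_{H^a}\le2^{-k}\min(1,\varepsilon_1,\dots,\varepsilon_{k-1})$, and that the new optimal state equals one on $B_{r/4}(x_0)$. The latter is possible by (3.1) and Lemma 3.1, since the target is unchanged on $B_{r/2}(x_0)$.

The perturbations are uniformly bounded, and their disjoint supports accumulate only at $x_0$. So $y_d=\lim y_d^k$ has the stated regularity, and $\|y_d-y_d^k\|<\varepsilon_k$ for all $k\ge1$. We conclude as in the proof of Theorem 5.3. □

**Remark 5.5.** The exceptional set in Theorem 5.3 is needed. Suppose $\operatorname{ess\,inf}y_d>1$. Stationary points satisfy $y\le1+C/c$, so $F\ge0$ and $u\ge0$ for large $c$, as in [10, Remark 2.3]. Then (2.1) shows that the stationary point is unique, and by compactness it depends continuously on $c$. Thus a large constant target has a continuous path, while the generic target near it in $L^2$ does not. This also shows that $L^2$ cannot be replaced by $L^\infty$ in the genericity statement.

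**Remark 5.6.** The lower bounds concern methods that follow the stationary set continuously. They do not restrict methods that jump between branches, and by Lemma 1.2 every choice of stationary points converges to $u^*$. Whether exponential growth can occur for continuous targets is left open, as is the logarithmic gap between the exponents in Theorems 2.2 and 5.3.

# References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[3] F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations*, 9:271–312, 1984.

[4] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73:331–355, 1967.

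[5] C. Christof and D. Hafemeyer. On the nonuniqueness and instability of solutions of tracking-type optimal control problems. arXiv:2007.08250.

[6] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065.

[7] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[8] J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly*, 96:494–510, 1989.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[10] K. Kunisch and D. Wachsmuth. Path-following for optimal control of stationary variational inequalities. RICAM-Report 2010-01; *Comput. Optim. Appl.*, 51:1345–1373, 2012. Numbering refers to the report.

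[11] J. Leray and J. Schauder. Topologie et équations fonctionnelles. *Ann. Sci. École Norm. Sup.*, 51:45–78, 1934.

[12] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proc. 29th ICML*, 2012.

[13] C. Meyer, A. Rademacher, and W. Wollner. Adaptive optimal control of the obstacle problem. *SIAM J. Sci. Comput.*, 37:A918–A945, 2015.

[14] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.

[15] A. Schiela and D. Wachsmuth. Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM Math. Model. Numer. Anal.*, 47:771–787, 2013.
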